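\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{An Enclosure Is Priced by Its Nerve: Optimal Repair of\\
World Models from Labelled Contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A planner whose world model omits an obstacle learns about it by running into
it. How many contacts does it need before it can pass a channel of width
$\gamma$, or certify that no such channel leads to its goal? Recent work on
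code world models proposes a covering law, of order $\gamma^{-(n-1)}$ contacts
in dimension $n$, and conjectures that the topology a repair loop can recover
is limited by the density of its contacts. We determine the optimal number when
the obstacle is a union of $k$ unknown convex clauses of arbitrary shape and
overlap. First, \textbf{if a contact names the clause that fired,
$O_n(k^n\log(k/\gamma))$ contacts suffice}. The bound covers the whole lifetime
of any planner that avoids the repaired model's obstacles. The repair rule
never approximates the clauses: it learns which $n$-tuples of them meet, and we
prove that an inflated model with that intersection pattern loses no route.
Second, \textbf{this rate is optimal}: for $\gamma$ polynomially small in $k$,
every randomized procedure needs $\Omega_n(k^n\log(1/\gamma))$ contacts. Third,
\textbf{if exploration ignores the labels, the covering law is exact}, already
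for $2n+1$ convex clauses. One clause identifier per contact, used adaptively,
is therefore worth an exponential improvement.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A code world model is a synthesized simulator that a planner searches once it
has passed a sampling gate. The gate can miss a rare \emph{mode}, a region in
which the true dynamics freeze \citep{omitted}. \citet{enclosed} studied modes
that enclose the planner's goal. That paper shows that the model is
unconstrained, or \emph{gauge}, beyond the reachable set, and that the danger
of an omitted enclosure depends on whether the planner can use a narrow channel
through it.

It also makes two claims about the price of repair. The first is a
\emph{covering law}: fencing a mode point by point takes as many contacts,
called \emph{lessons}, as it takes fences to cover its boundary. Extending the
fences along an estimated tangent worked much better on a planar ring, under a
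coverage hypothesis, but no general bound was given. The second claim is a
conjecture: a repair loop can recover only the topology that persistent
homology resolves at the density of its contacts. Both claims put the cost of a
channel of width $\gamma$ in $\R^n$ at about $\gamma^{-(n-1)}$ lessons.
Sampling-based motion planning pays a similar polynomial price for narrow
passages \citep{tsao}.

This paper asks what the best possible repair loop pays. We take the mode to be
a disjunction of convex guards, the usual form of collision geometry in a
simulator. The shape of a general convex guard cannot be learned cheaply: a
polytope within distance $\gamma$ of a ball already has order
$\gamma^{-(n-1)/2}$ facets. Our loop uses the gauge freedom to avoid learning
the shape. Its model may stay far from the truth forever, but it never closes a
route that has clearance $\gamma$.

\paragraph{Contributions.}
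\begin{enumerate}
\item \textbf{Inflation preserves topology relative to reach}
  (Section~\ref{sec:theory}). Convex obstacles can be enlarged without changing
  the homotopy type of the reachable set, provided the start stays free and no
  new intersection of at most $n$ of them appears.
\item \textbf{A repair rule with logarithmically many lessons}
  (Section~\ref{sec:repair}). The rule is deterministic and accepts whatever
  contacts the planner happens to make. A corollary treats plants with inertia,
  a fixed horizon and a Lipschitz return.
\item \textbf{A matching lower bound} (Section~\ref{sec:lower}). We build a
  single tunnel from $k$ convex clauses that pinches order $k^n$ times. Each
  pinch costs order $\log(1/\gamma)$ lessons, even when contact positions are
  exact.
\item \textbf{The scope of the covering law} (Section~\ref{sec:blind}). The law
  is minimax optimal when exploration does not use the labels. This includes
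  passive gates that are given the labels afterwards.
\end{enumerate}

For the designer of a repair loop, the consequence is that the reference
environment should report \emph{which} guard fired, and the next plan should
depend on that report.

\section{The instrument: a mode made of convex clauses}
\label{sec:instrument}

Let $n\ge2$, let $B$ be the closed unit ball of $\R^n$, and write $X^r=X+rB$.
The \textbf{mode} is
\[
  M=K_1\cup\dots\cup K_k ,
\]
where the \textbf{clauses} $K_i\subset B$ are unknown compact convex sets. They
may overlap, have corners, or be flat or empty. A start $s$ and a goal $t$ in
$B\setminus M$ are known, as are $k$ and a scale $\gamma\in(0,1]$. A path is
\textbf{$\gamma$-clear} if it avoids $M^\gamma$.

In an \textbf{episode} the agent follows a polygonal path of its choice from
$s$. If the path meets $M$, the episode stops at the first such point $x$, and
the agent receives a \textbf{lesson} $(x,i)$ with $x\in K_i$. If several
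clauses contain $x$, the instance chooses the label $i$. There is no other
sensor. In particular, the agent cannot query a point that it cannot reach.

A procedure \emph{solves} an instance if it completes a contact-free episode
ending at $t$, or correctly declares that no $\gamma$-clear path joins $s$ to
$t$. Consider all adaptive randomized procedures that solve every instance with
probability at least $2/3$. Let $L(n,k,\gamma)$ be the infimum of their
worst-case expected number of lessons. Throughout, $c_n$ and $C_n$ are positive
constants that depend only on $n$.

\begin{theorem}[the lesson law]
\label{thm:main}
For $n\ge2$, $k\ge2n+1$ and $\gamma\le k^{-C_n}$,
\[
  \frac{1}{24\ln(2n)}\Big(\frac{k}{3n}\Big)^{n}\ln\frac1\gamma
  \;\le\; L(n,k,\gamma)\;\le\;
  12n^2\Big(\frac{ek}{n}\Big)^{n}\ln\frac1\gamma .
\]
The upper bound is achieved by a deterministic procedure that never errs.
\end{theorem}

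The upper bound is proved in Section~\ref{sec:repair}, in a form valid for all
$k$ and $\gamma$. The lower bound is proved in Section~\ref{sec:lower}.

\section{Theory: inflation is a change of gauge}
\label{sec:theory}

The \emph{nerve} of a family of sets records which subfamilies have a common
point. For a closed set $X$ with $s\notin X$, the \emph{reach} of $X$ is the
component of $s$ in $\R^n\setminus X$. This section shows that inflating convex
obstacles can change the topology of their reach only by changing the nerve on
subfamilies of size at most $n$.

\begin{lemma}[inflation]
\label{lem:inflation}
Let $H_i\subset P_i$ be finitely many compact convex sets in $\R^n$, with
unions $H$ and $P$, and let $s\notin P$. Suppose that
\begin{equation}
\label{eq:nerve}
  \bigcap_{i\in\sigma}P_i\ne\emptyset
  \quad\Longrightarrow\quad
  \bigcap_{i\in\sigma}\inte H_i\ne\emptyset
  \qquad\text{whenever }1\le|\sigma|\le n .
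\end{equation}
Let $U$ be the reach of $H$. Then the reach of $P$ is $U\setminus P$, and its
inclusion into $U$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
By compactness there is $\rho>0$ such that the sets $Q_i=P_i^\rho$ miss $s$ and
have the same nerve as the $P_i$. For $x\in U$ put
\[
  \sigma(x)=\{i:x\in Q_i\},\qquad
  D_i(x)=\{\lambda(z-x):\lambda>0,\ z\in\inte H_i\}.
\]
Each $D_i(x)$ is closed under addition and positive scaling.

\emph{Step 1: the cones $D_i(x)$, $i\in\sigma(x)$, have a common vector.}
Any $n$ or fewer of them do, by \eqref{eq:nerve}. By Helly's theorem it remains
to treat $n+1$ indices in $\sigma(x)$, say $0,\dots,n$. Use \eqref{eq:nerve} to
choose $z_j\in\bigcap_{i\ne j}\inte H_i$, the intersection being over these
indices. There is a nontrivial relation $\sum_{j=0}^n a_j(z_j-x)=0$. If the
coefficients take both signs, set
\[
  w=\sum_{a_j>0}a_j(z_j-x)=\sum_{a_j<0}|a_j|(z_j-x).
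\]
For each $i$, one of the two sums omits the index $j=i$. Hence $w\in D_i(x)$
for all $i$, as required.

Otherwise $x$ lies in $X=\conv\{z_0,\dots,z_n\}$. The set
$X_i=\conv\{z_j:j\ne i\}$ lies in $H_i$, so it does not contain $x$. By
Carath\'eodory's theorem, $X$ is therefore a nondegenerate simplex with $x$ in
its interior. Its boundary lies in $H$, so $U\subset X$. But
\[
  X=\bigcup_{i=0}^n\conv(\{x\}\cup X_i)\subset\bigcup_{i=0}^n Q_i ,
\]
while $s\in U$ lies in no $Q_i$. So this case cannot occur.

\emph{Step 2: an outward vector field.} A common vector at $x$ is also a common
vector at all nearby $x'$, because the sets $\inte H_i$ are open and
$\sigma(x')\subset\sigma(x)$. A partition of unity thus gives a smooth field
$v$ on $U$ with $|v|\le1$ and with $-v(x)\in D_i(x)$ whenever $x\in Q_i$.

Let $C$ be either $H_i$ or $P_i$, let $x\in(U\cap Q_i)\setminus C$, and let $p$
be the point of $C$ nearest to $x$. The vector $v(x)$ is a positive multiple of
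$x-z$ for some $z\in C$, and $\langle x-z,x-p\rangle\ge|x-p|^2>0$. The function
$\dist(\cdot,C)$ is continuously differentiable off $C$, with gradient
$(x-p)/|x-p|$. Therefore
\begin{equation}
\label{eq:outward}
  \dist(\cdot,C)\text{ has positive derivative along }v
  \text{ on }(U\cap Q_i)\setminus C .
\end{equation}

\emph{Step 3: the flow.} By \eqref{eq:outward}, the distance to $H_i$ increases
along an orbit whenever it is at most $\rho$. Each forward orbit therefore
stays a positive distance from $H$. Since the speed is bounded, the flow
$\phi_\tau:U\to U$ is defined for all $\tau\ge0$. The same argument with
$C=P_i$ shows that an orbit outside $P_i$ never enters $P_i$.

Every orbit eventually leaves $P_i$. If not, it would stay in a compact subset
of $U\cap P_i$, where $\dist(\cdot,H_i)$ is bounded and its derivative along
$v$ has a positive minimum. It follows that the open sets
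$\phi_\tau^{-1}(U\setminus P)$ increase with $\tau$ and cover $U$.

So the flow preserves $U\setminus P$ and carries each compact subset of $U$
into $U\setminus P$ in finite time. Applied to paths, this shows that
$U\setminus P$ is connected, so it is the reach of $P$. Applied to discs, it
shows that all relative homotopy groups of $(U,U\setminus P)$ vanish.
Whitehead's theorem completes the proof.
\end{proof}

\begin{remark}[why $n$ and not $n+1$]
By Helly's theorem, the full nerve is determined by subfamilies of size at most
$n+1$. Step~1 shows that a new $(n+1)$-fold intersection can only fill a
chamber that is beyond reach. Ignoring these intersections saves a factor of
$k$ and makes the upper bound tight.
\end{remark}

\section{Mitigation without covering: nerve repair}
\label{sec:repair}

The rule keeps two families of sets. The \emph{fences} $H_i$ are slightly
thickened convex hulls of past contacts, and they justify declaring the goal
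blocked. The \emph{model} $P_i\supset H_i$ is what the planner avoids. For each
small group of fences with no common point, the rule guesses half-spaces that
keep the group apart. Any contact outside the model then refutes one of these
guesses or reveals a new clause.

\paragraph{State.} Let $S_i$ be the set of past contacts with label $i$. Treat
$s$ and $t$ as two further indices, with $S_s=\{s\}$ and $S_t=\{t\}$. A
\emph{test} is a set $\sigma\subset\{1,\dots,k\}$ with $2\le|\sigma|\le n$, or
a pair $\{i,s\}$ or $\{i,t\}$ with $1\le i\le k$. The number of tests $m$ and
two tolerances are given by
\[
  m=2k+\sum_{j=2}^n\binom kj,\qquad
  \varepsilon=\frac{\gamma}{2(m+1)},\qquad
  \delta=\frac{\varepsilon}{2n}.
\]
The fences are $H_i=(\conv S_i)^r$, where initially $r=\varepsilon$. A test
$\sigma$ is \emph{linked} if $\bigcap_{i\in\sigma}\inte H_i\ne\emptyset$. It is
\emph{pending} if it is not linked and all its fences are nonempty.

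Let $E_\sigma$ be the vector space of tuples $\ell=(\ell_i)_{i\in\sigma}$ of
affine functions on $\R^n$ with $\sum_i\ell_i\equiv0$. Give it the norm
$\|\ell\|=\max_i\max_{2B}|\ell_i|$. Its dimension is $(|\sigma|-1)(n+1)<n^2$.

\paragraph{Update.} The model is initially empty. On a lesson $(x,i)$:
\begin{enumerate}
\item Add $x$ to $S_i$.
\item While increasing $r$ by $\varepsilon$ would link a new test, increase it.
\item For each pending test $\sigma$, let $\ell^\sigma$ be the centroid of the
  convex set
  \[
    V_\sigma=\{\ell\in E_\sigma:\ \|\ell\|\le4,\ \
      \ell_j\le-\delta\text{ on }H_j\text{ for all }j\in\sigma\}.
  \]
\item For each clause $j$ with $S_j\ne\emptyset$, set
  \[
    P_j=\{y\in[-2,2]^n:\ \ell^\sigma_j(y)\le-\delta
      \text{ for all pending }\sigma\ni j\}.
  \]
  The remaining $P_j$ are empty.
\end{enumerate}
Write $H$ and $P$ for the unions over the $k$ clauses. Fences only grow, so a
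linked test stays linked. Step~2 therefore increases $r$ at most $m$ times in
total, and $r\le\gamma/2$ always. In particular $H\subset M^{\gamma/2}$, and
every fence lies in $2B$.

\begin{lemma}[a pending test has many separators]
\label{lem:volume}
After Step~2, the set $V_\sigma$ of each pending test contains a ball of radius
$\delta$ in $E_\sigma$.
\end{lemma}

\begin{proof}
By Step~2, the nonempty open convex sets $\inte(H_i^\varepsilon)$,
$i\in\sigma$, have no common point. Their product thus misses the diagonal of
$(\R^n)^\sigma$. By the separation theorem, some nonzero linear functional
$(a_i)_{i\in\sigma}$ vanishes on the diagonal and is negative on the product.
Normalize it by $\sum_i|a_i|=1$ and put
$h_i=\max_{H_i}\langle a_i,\cdot\rangle$. Then
\[
  \sum_i a_i=0,\qquad \sum_i(h_i+\varepsilon|a_i|)\le0 .
\]
So the mean $\bar h$ of the $h_i$ is at most $-\varepsilon/n=-2\delta$.

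The functions $\ell_i=\langle a_i,\cdot\rangle-h_i+\bar h$ sum to zero, and
$\ell_i\le-2\delta$ on $H_i$. Since $\sum_ia_i=0$, we have $|a_i|\le1/2$. Each
of the three terms of $\ell_i$ is then at most $1$ in absolute value on $2B$,
so $\|\ell\|\le3$. The ball of radius $\delta$ around $\ell$ lies in
$V_\sigma$.
\end{proof}

\begin{theorem}[nerve repair]
\label{thm:repair}
Give the rule any sequence of lessons $(x,i)$ such that $x\in K_i\setminus P_i$
when the lesson arrives.
\begin{enumerate}
\item[\textup{(i)}] The sequence has length at most
\[
  N(n,k,\gamma)=3n^2m\,\ln\frac{16n(m+1)}{\gamma}.
\]
\item[\textup{(ii)}] Suppose $s,t\notin M^\gamma$. Then at all times
  $s,t\notin P$, and the reach of $P$ includes into the reach of $H$ by a
  homotopy equivalence. If a $\gamma$-clear path joins $s$ to $t$, then so does
  a polygonal path that avoids $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
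(i) At most $k$ lessons are the first with their label. For any other lesson,
$x\notin P_i$ means that $\ell_i^\sigma(x)>-\delta$ for some pending test
$\sigma\ni i$. Charge the lesson to this test.

After the update, $x\in H_i$. If $\sigma$ is still pending, the new $V_\sigma$
lies in the part of the old one where $\ell_i(x)\le-\delta$, and this
half-space misses the old centroid. By the theorem of \citet{grunbaum}, every
closed half-space containing the centroid of a convex body contains at least a
fraction $1/e$ of its volume. So the volume of $V_\sigma$ is multiplied by at
most $1-1/e$.

While $\sigma$ is pending, $V_\sigma$ never grows and lies in a ball of radius
$4$. By Lemma~\ref{lem:volume} it contains a ball of radius $\delta$. Hence
$\sigma$ is charged at most
\[
  1+\frac{n^2\ln(4/\delta)}{\ln(e/(e-1))}\le1+2.2\,n^2\ln(4/\delta)
\]
times. Sum over the $m$ tests, add $k\le m/2$, and use
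$4/\delta=16n(m+1)/\gamma$.

(ii) Let $S_i\neq\emptyset$. If $\{i,s\}$ were linked, then
$\dist(s,K_i)\le2r\le\gamma$. So the test $\sigma=\{i,s\}$ is pending, and
$\ell^\sigma_i(s)=-\ell^\sigma_s(s)\ge\delta$. Thus $s\notin P_i$, and likewise
$t\notin P_i$.

Each centroid lies in its set $V_\sigma$, so $H_i\subset P_i$. If a test
$\sigma\subset\{1,\dots,k\}$ is pending, then
$\bigcap_{i\in\sigma}P_i=\emptyset$, because functions that sum to zero cannot
all be negative at one point. This verifies \eqref{eq:nerve}, so
Lemma~\ref{lem:inflation} applies. A $\gamma$-clear path from $s$ to $t$ avoids
$H$. It therefore puts $t$ in $U\setminus P$, which is the open connected reach
of $P$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
While some polygonal path from $s$ to $t$ avoids $P$, run it. Stop if it is
contact-free, and otherwise update. If there is no such path, declare that no
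$\gamma$-clear path exists. By Theorem~\ref{thm:repair}, this procedure is
correct and takes at most $N(n,k,\gamma)$ lessons. Finally,
$m+1\le2(ek/n)^n$, and $16n(m+1)\le1/\gamma$ in the stated range.
\end{proof}

\begin{remark}[the guarantee does not depend on the planner]
Theorem~\ref{thm:repair} does not use the fact that $x$ is a first contact, or
that motion is continuous. On any plant, a landing that the model predicts to
be free and the truth freezes is a point of some $K_i\setminus P_i$. So
$N(n,k,\gamma)$ bounds the number of such refuted predictions over an unlimited
deployment. The model also stays short: each $P_i$ has at most $m+2n$ facets,
whatever the value of $\gamma$.
\end{remark}

\subsection{From paths to plans: fixed horizon and return}

Play is usually scored by the return over a fixed horizon $h$. The same rule,
run in the space of plans, gives a guarantee for that score.

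Let $A\subset[-1,1]^d$ be a known set of admissible plans. Suppose the
free-flight landings $p_1(\pi),\dots,p_h(\pi)$ are affine functions of
$\pi\in A$. This holds for the vector-thrust plant with drag in
\citet{enclosed}, where $A$ is a product of $h$ unit balls. Executing $\pi$
reveals the first step $\tau$ with $p_\tau(\pi)\in M$, if there is one,
together with a label. The return of a contact-free plan is $J(\pi)$, for a
known function $J$ normalized to be $1$-Lipschitz. Call $\pi$
\emph{$(\alpha,\gamma)$-robust} if all plans within distance $\alpha$ are
admissible and all plans within distance $\gamma$ are contact-free.

\begin{corollary}[near-optimal play]
\label{cor:play}
Let $0<\alpha\le1$ and $0<\gamma<\alpha/(4\sqrt d)$, and suppose an
$(\alpha,\gamma)$-robust plan exists. After executing at most
$C_d\,\alpha^{-d}(kh)^{d+1}\ln(kh/\gamma)$ plans, one can output a contact-free
plan $\hat\pi$ with $J(\hat\pi)\ge J(\pi)-\alpha$ for every
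$(\alpha,\gamma)$-robust $\pi$.
\end{corollary}

\begin{proof}
Consider the cubes $\Pi\subset A$ of side $\alpha/\sqrt d$ whose centres lie on
a grid of half that spacing. There are at most $C_d\alpha^{-d}$ of them. For
each robust $\pi$, one of them contains the closed $\gamma$-ball around $\pi$
in its interior. It suffices to search every cube, finding a contact-free plan
in each cube of this kind, and to output the best plan found.

Fix $\Pi$, with centre $c$, and build an instance in $\R^{d+1}$. Its clauses
are the $kh$ convex sets $\{\pi'\in\Pi:p_\tau(\pi')\in K_i\}\times\{0\}$ and
the $2d+1$ facets of the box $\Pi\times[0,2]$ other than its floor. The start
is $(c,-1)$ and the goal is $(c,1)$. For $\pi$ as above, the path through
$(\pi,-1)$ and $(\pi,1)$ is $\gamma$-clear.

Run nerve repair on this instance, rescaled by $1/\sqrt{d+4}$. Given a path
from start to goal that avoids the model, take its first point on the boundary
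of the box. If the point lies on one of the $2d+1$ known facets, give it to the
rule as a lesson. Otherwise it has the form $(\pi',0)$, and we execute $\pi'$.
Either $\pi'$ is contact-free, or the report $(\tau,i)$ names a clause
containing $(\pi',0)$, which is again a valid lesson. By
Theorem~\ref{thm:repair}, the search ends within
$N(d+1,\,kh+2d+1,\,\gamma/\sqrt{d+4})$ lessons. If a $\gamma$-clear path
exists, it can end only with a contact-free plan.
\end{proof}

\section{The lower bound: one tunnel with many pinches}
\label{sec:lower}

Nerve repair budgets a logarithm for every $n$-tuple of clauses. To show that
this is necessary, we make order $k^n$ tuples pinch the only route to the goal,
one after another. The tunnel has a simplex as its cross-section, and each of
its $n$ sides is a union of $q$ clauses. The difficulty is that every clause
must take part in $q^{n-1}$ pinches and still be convex.

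\begin{lemma}[$q^n$ pinches from $nq$ convex functions]
\label{lem:pinch}
Let $q\ge1$ and $\Lambda=(8q)^n$. There are functions $f_{g,j}:\R\to\R$, for
$1\le g\le n$ and $0\le j<q$, and $q^n$ distinct integers $u_a\in[0,\Lambda)$,
with the following properties. Write $F_g=\min_jf_{g,j}$ and $G=\sum_gF_g$.
\begin{enumerate}
\item[\textup{(a)}] Each function $f_{g,j}(u)-u^2$ is convex.
\item[\textup{(b)}] $G\ge0$ everywhere, and $G(u)\le n(u-u_a)^2$ whenever
  $|u-u_a|\le1$.
\item[\textup{(c)}] On $[-1,\Lambda]$, the absolute value and the Lipschitz
  constant of each $f_{g,j}$ are at most $C_n\Lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=8q$. For a digit string $a\in\{0,\dots,q-1\}^n$, define
\[
  c_l(a)=\sum_{i=l}^n a_i\beta^{i-1},\qquad u_a=c_1(a).
\]
Let $T_c(u)=u^2-(u-c)^2$, which is affine in $u$. Take weights
$w_l=(4n)^{l-1}$, $v_1=n$, and $v_g=(g-1)w_g$ for $g\ge2$. Then $w_l\ge4v_g$
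whenever $l>g$. Define
\[
  \lambda_{g,a}=-v_gT_{c_g(a)}+\sum_{l>g}w_lT_{c_l(a)},\qquad
  f_{g,j}(u)=u^2+\max_{a:\,a_g=j}\lambda_{g,a}(u).
\]
Properties (a) and (c) are immediate.

In $\sum_g\lambda_{g,a}$, the coefficient of $T_{c_l(a)}$ is $-n$ for $l=1$ and
zero for $l\ge2$. Hence
\begin{equation}
\label{eq:pinch}
  \sum_g f_{g,a_g}(u)\;\ge\;\sum_g\big(u^2+\lambda_{g,a}(u)\big)=n(u-u_a)^2 .
\end{equation}
Since $G$ is the minimum over $a$ of the left side, $G\ge0$. To finish (b), we
show that equality holds in \eqref{eq:pinch} for $|u-u_a|\le1$. That is, we
show $\lambda_{g,a}(u)\ge\lambda_{g,a'}(u)$ whenever $a'\ne a$ and $a'_g=a_g$.

Let $l^*\ne g$ be the highest position at which $a$ and $a'$ differ. If
$l^*<g$, then $\lambda_{g,a}=\lambda_{g,a'}$. Suppose $l^*>g$, and put
$\Delta=|c_{l^*}(a)-c_{l^*}(a')|\ge\beta^{l^*-1}$. The digits below position
$l^*$ contribute at most $q\beta^{l^*-2}-1\le\Delta/8-1$. So for every
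$l\le l^*$,
\[
  |u-c_l(a)|\le\Delta/8,\qquad 3\Delta/4\le|u-c_l(a')|\le5\Delta/4 .
\]
The difference $T_{c_l(a)}(u)-T_{c_l(a')}(u)$ therefore lies in
$[\Delta^2/2,\,2\Delta^2]$ for $l\le l^*$, and it vanishes for $l>l^*$. Thus
$\lambda_{g,a}(u)-\lambda_{g,a'}(u)\ge w_{l^*}\Delta^2/2-2v_g\Delta^2\ge0$.
\end{proof}

Property (a) leaves enough curvature to bend the tunnel without losing
convexity. We bend it at random, once at each scale on the approach to each
pinch.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Set
\[
  q=\Big\lfloor\frac{k-n-1}{n}\Big\rfloor\ge\frac{k}{3n},\qquad
  \theta=\frac1{2n},\qquad
  p=\Big\lfloor\frac{\ln(1/\gamma)}{4\ln(2n)}\Big\rfloor,\qquad
  \eta=\theta^{2p}\ge\sqrt\gamma .
\]
In the stated range $p\ge1$, so $p\ge\ln(1/\gamma)/(8\ln(2n))$.

\emph{The random instance.} A \emph{stage} is an interval
$(u_a-\theta^j,\,u_a-\theta^{j+1}]$ with $0\le j<p$. There are $pq^n$ stages,
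and they are disjoint. Give each an independent uniform sign, and call the sign
vector $\xi$. Let $\Psi$ be the $C^1$, piecewise quadratic function with
$\Psi(-1)=\Psi'(-1)=0$ whose second derivative is twice the sign on each stage
and zero elsewhere.

Identify $\R^n$ isometrically with $\R\times E$, where
$E=\{y\in\R^n:\sum_gy_g=0\}$, and put $\nu=(1,-1,0,\dots,0)\in E$. Choose
$Y=C_n\Lambda^2$ so that $|f_{g,j}|+|\Psi|+2\le Y$ on $[-1,\Lambda]$ for every
$\xi$. Consider the prism
\[
  Z=[-1,\Lambda+2]\times\{y\in E:y_g\le Y\text{ for all }g\}.
\]
The clauses are the $n+1$ facets of $Z$ other than $\{u=-1\}$, which we call
\emph{walls}, and the $nq$ sets
\[
  K_{g,j}=\{(u,y)\in Z:\ u\le\Lambda,\ \
     y_g\ge f_{g,j}(u)+\nu_g\Psi(u)+\eta\}.
\]
These are convex by (a), because $u^2\pm\Psi(u)$ is convex. Any remaining
clauses are empty. Labels are chosen by a fixed priority order, with walls
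first. Let $s=(-2,0)$ and $t=(\Lambda+1,0)$.

\emph{A clear path exists.} For $-1\le u\le\Lambda$, follow the curve
\[
  y_g(u)=F_g(u)-G(u)/n+\nu_g\Psi(u).
\]
It lies in $E$. Since $G\ge0$, it violates the last inequality defining each
$K_{g,j}$ by at least $\eta$. By (c), its distance from the mode is at least
$c_n\eta/\Lambda^2$. Extend it parallel to the $u$-axis to $u=-2$ and to
$u=\Lambda+1$, and then join it to $s$ and $t$ by segments. The extended path
obeys the same distance bound. The instance has radius at most $C_n\Lambda^2$,
so after rescaling into $B$ the clearance is at least
$c_n\sqrt\gamma/\Lambda^4$. This exceeds $\gamma$ when $\gamma\le k^{-C_n}$. To
solve the instance, the procedure must therefore reach $t$.

\emph{Flipping a sign moves the tunnel off itself.} Let $(u,y)\in\inte Z$ be a
free point with $u\le\Lambda$. Then $y_g<F_g(u)+\nu_g\Psi(u)+\eta$ for all $g$.
Using $\sum_gy_g=0$, we obtain
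\[
  F_1(u)-G(u)-(n-1)\eta\;<\;y_1-\Psi(u)\;<\;F_1(u)+\eta .
\]
This interval has length $G(u)+n\eta$ and does not depend on $\xi$. Fix a stage
$(b',b]=(u_a-\rho,\,u_a-\theta\rho]$. By (b), the length at $u=b$ is at most
$2n\theta^2\rho^2\le\rho^2/4$. Let $\xi'$ be $\xi$ with the sign of this stage
flipped. The flip changes $\Psi(b)$ by $2(1-\theta)^2\rho^2>\rho^2$. So no
point of the section $\inte Z\cap\{u=b\}$ is free for both $\xi$ and $\xi'$.

\emph{Each stage costs a lesson with probability at least $1/3$.} Let
$\mathcal A$ be the event that some lesson lies in the slab
$\inte Z\cap\{b'<u\le b\}$. Run the procedure on $\xi$ and on $\xi'$ with the
same random seed, and suppose that the first run reaches $t$. We claim that
$\mathcal A$ occurs in at least one run.

Suppose it occurs in neither. Outside $\inte Z\cap\{u>b'\}$, the two instances
have the same mode and the same labels. Neither run has a contact in the slab,
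so the runs coincide until they enter the region $\inte Z\cap\{u>b\}$. This
region contains $t$, and its boundary consists of walls and the section at $b$.
Both runs therefore arrive at the same point of that section. The point is
blocked in at least one instance, which gives a lesson in the slab. This
contradiction proves the claim.

Since $\xi$ and $\xi'$ have the same law, $2\Pr(\mathcal A)\ge2/3$. The slabs
of different stages are disjoint, so the expected number of lessons is at least
$pq^n/3$. Some value of $\xi$ attains this average, and the bounds on $p$ and
$q$ give the theorem.
\end{proof}

\section{Without labels, the covering law is exact}
\label{sec:blind}

Call a procedure \emph{label-blind} if its episodes and its stopping time
depend only on its random seed and on the positions of past contacts. Its final
verdict may use the labels. This class contains every adaptive defense that
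sees anonymous contacts. It also contains every passive gate, whatever evidence
summary is computed from it.

\begin{proposition}[covering law]
\label{prop:blind}
Let $k\ge2n+1$ and $\gamma\le c_n$. Suppose a label-blind procedure
distinguishes, with probability at least $2/3$, instances with no free path
from $s$ to $t$ from instances with a $\gamma$-clear one. Then on some instance
it takes at least $c_n\gamma^{-(n-1)}$ lessons in expectation. Conversely,
point fences solve every instance without labels in at most
$C_nk\gamma^{-(n-1)}$ lessons.
\end{proposition}

\begin{proof}
With $E$ as above, let $Z=[0,3]\times\{y\in E:y_g\le1\text{ for all }g\}$,
$s=(-1,0)$ and $t=(2,0)$. Take $z\in E$ with $|z|\le1/4$, and $0\le w\le1/4$.
The instance $(z,w)$ consists of the $n+1$ facets of $Z$ other than $\{u=0\}$
and the $n$ clauses
\[
  \{(u,y)\in Z:\ u\le1,\ y_g\ge z_g+w\},\qquad g=1,\dots,n .
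\]
Report one of the $n+1$ facets when possible, and otherwise the first $g$ that
maximizes $y_g-z_g$.

For $w=0$ the $n$ clauses plug the prism, because $\sum_g(y_g-z_g)=0$. The mode
is then the same for every $z$. For $w>0$ the mode loses exactly the channel
\[
  O_z=[0,1]\times\{y\in E:y_g<z_g+w\text{ for all }g\},
\]
and a path through it along $y=z$ keeps distance at least $w$ from the mode.
Take $w=C_n\gamma$, so that this path is $\gamma$-clear after rescaling into
$B$.

Draw $z$ uniformly, and let $X$ be the set of contacts on the instance $(z,0)$.
Since exploration is label-blind, $X$ is independent of $z$. The transcripts on
$(z,0)$ and $(z,w)$ agree, labels included, unless $X$ meets $O_z$. That event
has probability at most $C_nw^{n-1}\,\mathbb E|X|$. Distinguishing the two
instances requires it to have probability at least $1/3$, which gives the lower
bound.

For the upper bound, always run a path to $t$ that avoids the closed
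$\gamma$-balls around past contacts. These balls lie in $M^\gamma$, so if there
is no such path, there is no $\gamma$-clear path. The contacts are
$\gamma$-separated, and each lies on the boundary of some $K_i$. Every point of
$\partial K_i$ is the nearest-point projection onto $K_i$ of a point of the
sphere $\partial(2B)$. This projection is $1$-Lipschitz, so each clause carries
at most $C_n\gamma^{-(n-1)}$ contacts.
\end{proof}

\paragraph{The resolution conjecture depends on the labels.} A point cloud that
is $\gamma$-dense in a wall of fixed area has at least order $\gamma^{-(n-1)}$
points. Density of this kind is what homology inference asks for \citep{nsw}.
The conjecture of \citet{enclosed} is stated informally. We read it as saying
that deciding enclosure at scale $\gamma$ requires contact evidence of that
size. In the minimax sense, Proposition~\ref{prop:blind} proves this for
label-blind loops, such as the ones tested in that paper.
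Theorem~\ref{thm:repair} shows that it fails for loops that act on labels: for
fixed $n$ and $k$, they decide enclosure from $O(\log(1/\gamma))$ contacts.

\section{Related work}
\label{sec:related}

\paragraph{Code world models.} The gauge viewpoint, the accounting by lessons
and the covering law come from \citet{enclosed}. So does the idea of joining
contacts into higher-dimensional fences, called nerve fences there. Sampling
limits of a similar kind are known for reachable-set estimation \citep{liu} and
for homology recovery from a diffusion trajectory \citep{guillaume}. Those
results concern passive data.

\paragraph{Narrow passages.} For roadmaps on a fixed sample set and arbitrary
obstacles, order $\gamma^{-n}$ samples are necessary and sufficient in fixed
dimension \citep{tsao}. \citet{kramer} bound the distance travelled among
unknown obstacles, using hidden corridors for their lower bounds.
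Proposition~\ref{prop:blind} is a standard argument of that type. \citet{zhang}
certify that no path exists by cell decomposition, and \citet{tukan}
approximate separated convex obstacles with a membership oracle. For two known
convex polygons in linear relative motion, \citet{erickson} maintain a
separation certificate with logarithmically many updates. We know of no earlier
bound logarithmic in the inverse clearance for planning by contact among
unknown, overlapping convex obstacles.

\paragraph{Cutting planes and label queries.} The volume argument in
Theorem~\ref{thm:repair} is the centre-of-gravity method of \citet{levin} and
\citet{newman}. \citet{maass} used cutting planes to learn a half-space from
counterexamples, which is essentially the case of a single test of size two.
Feedback that names a violated constraint appears in \citet{bei}. The closest
query results learn a partition of a simplex into convex cells \citep{goldberg}
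and find a fair division for three agents with convex preferences
\citep{grebennikov}, both with polylogarithmic dependence on the accuracy.
There, any point can be queried and every point has a convex label class. Here
the free space is not convex, and only first contacts are observed. Hiding one
bit per scale, as in Section~\ref{sec:lower}, is the classical device of
\citet{nemirovski}.

\paragraph{Nerves and flows.} The functorial nerve theorem \citep{bauer},
combined with Alexander duality, compares the homology of the complements of
two nested convex families. Lemma~\ref{lem:inflation} is a homotopy version for
one component that needs only part of the nerve. Its flow follows the
critical-point method for distance functions \citep{grove}. The simplex in its
first step is the hollow studied by \citet{lehel}. Certifying coverage by a
nerve is familiar from sensor networks \citep{desilva}.

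\section{Boundary results and limitations}
\label{sec:limitations}

\paragraph{Topology that does not obstruct remains expensive.} The logarithmic
law concerns enclosure. It does not extend to all Betti numbers of the mode.

\begin{proposition}[counting components]
\label{prop:islands}
Let $k=2$ and $\gamma\le c_n$. Suppose a procedure decides, with probability at
least $2/3$, whether $M$ and $M^\gamma$ are both connected or both
disconnected. Then, even with labels, it takes at least
$c_n\gamma^{-(n-1)/2}$ lessons in expectation on some instance.
\end{proposition}

\begin{proof}
Choose $R\ge c_n\gamma^{-(n-1)/2}$ disjoint closed caps of height $3\gamma$ in
the ball $\frac12B$, and put $s$ outside this ball. Form $K_1$ by slicing off
each cap independently with probability $1/2$. In the connected instance,
$K_2=\{0\}$. In the disconnected one, $K_2$ is the apex of a uniformly chosen
removed cap, which exists except with probability $2^{-R}$.

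Let $\bar L$ be the expected number of lessons on the connected instance. When
a cap is first touched, its status is independent of the past, and it yields a
lesson if it is present. So the expected number of removed caps touched is at
most $\bar L$. By Chebyshev's inequality, at least $R/4$ caps are removed
except with probability $4/R$. The two runs agree unless the chosen cap is
touched, which thus has probability at most $4(\bar L+1)/R$. This probability
must be at least $1/3-2^{-R}$.
\end{proof}

\paragraph{Labels and convexity are assumptions.} The instruments of
\citet{enclosed} report no labels, and a round annulus is not a finite union of
convex sets. For labelled pieces that are not convex, such as sectors of that
annulus, Theorem~\ref{thm:repair} applies to their convex hulls. It then
preserves the routes that are $\gamma$-clear of the hulls.

\paragraph{Lessons are the only cost counted.} We do not optimize computation
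or path length. The lower bounds are proved for continuous episodes, and
Theorem~\ref{thm:main} is sharp only for $\gamma$ polynomially small in $k$.
The constant in Corollary~\ref{cor:play} grows at least exponentially with the
horizon, and we do not claim that it is optimal.

\section{Conclusion}
\label{sec:conclusion}

For a mode made of convex clauses, the price of repair depends on what the loop
does with a contact. If it uses only the position, it must cover the boundary,
and point fences already have the optimal dependence on $\gamma$. If it also
uses the label, it pays one logarithm for each $n$-tuple of clauses, and in the
worst case no loop can pay less. The optimal loop does not reconstruct the
mode. It keeps an inflated model whose errors, however large, never close a
route with clearance $\gamma$.

\end{document}
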